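# A Sharp Sample Threshold for Approximately Homogeneous Residual Networks under Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Kevrekidis and Belkin bound the population error of residual networks trained with weight decay. Their bound improves as the blocks become more nearly homogeneous and as the regularized objective decreases. We show that homogeneity has the opposite effect on the global minimizers of this objective, and we determine the size of the effect.

Consider their architecture with $L$ wide blocks whose inputs saturate at norm $\varrho$, so that a larger $\varrho$ means a smaller homogeneity error. Take Gaussian inputs in $\mathbb R^d$ and a noiseless linear target, such as a small constant multiple of a projection of rank $d/2$. The sample complexity is
$$N_*=d\,\min\Big\{\varrho,\ \big(1+\tfrac{d}{L-1}\big)^{L-1}\Big\}^2 .$$
If $N_*$ is subexponential in $d$, then with $N_*^{1-\delta}$ samples every global minimizer, for every weight decay parameter, is asymptotically no better than the zero predictor. With $N_*\log N_*$ samples, the unique global minimizer is ridge regression and all blocks vanish. If $N_*$ is exponential, the two bounds match up to a constant in the exponent.

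Homogeneous blocks therefore need $d^{2L-1+o(1)}$ samples at fixed depth and $e^{\Theta(d)}$ samples at large depth. RMS-normalized blocks need $d^{2+o(1)}$ samples at every depth $L\ge2$.

**Contents.** 1 Introduction · 2 Optimization Theory · 3 Generalization Theory · 4 Discussions · A Optimization · B Generalization

## 1 Introduction

Weight decay favours networks with small weights, and this preference is the usual explanation for its effect on generalization. Norm-based bounds make the explanation quantitative [NTS15, BFT17, GRS18]. Analyses of grokking add a time scale: after the data have been fitted, weight decay slowly lowers the norm, and the test error may then fall [BPD25, XVS26].

Wang, Kevrekidis and Belkin [WKB26] develop this picture for residual networks from $\mathbb R^d$ to $\mathbb R^d$ trained by gradient descent (GD). They assign a cell of the input space to each sample and split the population error into data, optimization and prediction variation errors. Their bound on the last term [WKB26, Theorem 5] improves when the regularized objective is small. It also improves when the blocks nearly satisfy Euler's equation, a property they call approximate homogeneity.

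Their data error, however, is the error of a quantizer with $N$ codewords. For standard Gaussian inputs and the identity target, it is at least $3dN^{-2/d}$ for every partition, by the Gaussian distortion–rate bound [CT06]. The resulting guarantee needs exponentially many samples, although $d$ samples determine a linear map. This raises a first question:

> *Can the exponential dependence on the dimension be removed for linear targets, when the blocks are homogeneous and the regularized objective is as small as possible?*

Work on minimum-norm networks suggests caution. Jacot [Jac23] shows that, on a fixed data set, very deep minimizers without skip connections have rank approximately one. He also shows that exact rank-one interpolation becomes expensive as the data set grows; see also [TVS23]. Boix-Adsera [Boi25] finds a similar bias in residual networks when the penalty on the blocks tends to zero. These results concern norms and ranks and do not bound the test error.

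Parkinson et al. [POW+24] obtain sample complexity lower bounds by comparing the norm of an interpolant with the norm needed to approximate the target. They also show that passing from depth two to depth three preserves polynomial sample complexity. At large depth, the standard norm-based upper bounds contain a product over the layers. This product can be exponential in $d$ when the squared norm is of order $d$, with or without normalization, so it does not distinguish homogeneous blocks from normalized ones. This raises a second question:

> *How does the number of samples needed by weight decay depend on the homogeneity of the blocks?*

We answer the first question negatively and the second with matching bounds.

- For the regularized objective, we locate a change in the global minimizer.
  - Below $N_*$, the sample can be interpolated with squared norm much smaller than $d$ (Theorem 1).
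  - Above $N_*\log N_*$, the minimizer is exactly ridge regression (Theorem 2). The proof uses a compression scheme whose errors are not multiplied by later layers.
- For generalization, we obtain an all-or-nothing transition.
  - A network of squared norm $o(d)$ is asymptotically no better than the zero predictor, whatever its depth and width (Theorem 3).
  - The population error of the minimizers drops from trivial to that of ridge regression at $N_*$ (Theorem 4).
  - Below the threshold, GD fails forever from an open set of initializations that contains all global minimizers (Corollary 1).

| Blocks | Depth | Threshold |
|---|---|---|
| Homogeneous, $\varrho=\infty$ | fixed $L\ge2$ | $d^{2L-1+o(1)}$ |
| Homogeneous, $\varrho=\infty$ | $L\ge d$ | $e^{\Theta(d)}$ |
| $\varrho=d^{\gamma}$, fixed $\gamma\ge1/2$ | any $L\ge \gamma+1$ | $d^{2\gamma+1+o(1)}$ |
| RMS-normalized, $\varrho=\sqrt d$ | any $L\ge2$ | $d^{2+o(1)}$ |

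**Notations.** The Euclidean norm is $\|\cdot\|$. For matrices, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ is the trace inner product. The letter $K$ denotes absolute constants that may change from line to line. Throughout, $d$ exceeds a suitable absolute constant.

## 2 Optimization Theory

In this section we describe the minimizers of the regularized objective. We define the scale that governs them (Section 2.1) and then treat small samples (Section 2.2) and large samples (Section 2.3).

The networks have the form required by [WKB26, Assumption 6]:
$$u_0=x,\qquad u_{\ell+1}=u_\ell+\varphi_\ell(u_\ell),\qquad \varphi_\ell(u)=B_\ell\,\sigma_\epsilon(A_\ell\,\tau(u)),\qquad f(\theta;x)=Wu_L .$$
The parameter $\theta$ consists of $W\in\mathbb R^{d\times d}$ and of $A_\ell\in\mathbb R^{m_\ell\times d}$, $B_\ell\in\mathbb R^{d\times m_\ell}$ for $0\le\ell<L$. The empirical loss and the regularized objective are
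$$\mathcal L(\theta)=\frac1{2N}\sum_{i=1}^N\|f(\theta;x_i)-y_i\|^2,\qquad \mathcal L_\lambda(\theta)=\mathcal L(\theta)+\frac\lambda2\|\theta\|^2,\qquad\lambda>0 .$$
Global minimizers exist by coercivity. The cost of block $\ell$ is $c_\ell=\frac12(\|A_\ell\|_F^2+\|B_\ell\|_F^2)$. With $C(\theta)=\sum_\ell c_\ell$, we have $\|\theta\|^2=\|W\|_F^2+2C(\theta)$.

### 2.1 Preliminaries on the range of homogeneity

The following two assumptions hold throughout.

**Assumption 1 (Architecture).** We have $L\ge2$, $0\le\epsilon\le1$, $\sqrt d\le\varrho\le\infty$, and
$$\sigma_\epsilon(z)=\epsilon\log\frac{1+e^{z/\epsilon}}2,\qquad \sigma_0(z)=\max\{z,0\},\qquad \tau(u)=\frac{u}{\sqrt{1+\|u\|^2/\varrho^2}} .$$

**Assumption 2 (Data).** The inputs $x_i$ are independent $\mathcal N(0,I_d)$ vectors, and $y_i=Tx_i$ for some $T\in\mathbb R^{d\times d}$.

The network is analytic when $\epsilon>0$. The choice $\varrho=\infty$ gives $\tau(u)=u$. The choice $\varrho=\sqrt d$ gives RMS normalization [ZS19] with stabilizing constant one and no learned gain.

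Write $a_j$ for the rows of $A_\ell$ and $b_j$ for the columns of $B_\ell$. We have $\nabla\tau(u)u=\tau(u)/(1+\|u\|^2/\varrho^2)$ and $|\sigma_\epsilon(z)-z\sigma_\epsilon'(z)|\le\epsilon$. The Euler residual of [WKB26, Definition 5] therefore satisfies
$$\|\varphi_\ell(u)-\nabla\varphi_\ell(u)u\|\le\epsilon\sum_j\|b_j\|+\frac{c_\ell\|u\|^3}{\varrho^2}. \tag{1}$$
All our results are uniform in $\epsilon$, so the first term can be made as small as desired. On bounded sets, the remaining homogeneity error is of order $\varrho^{-2}$.

**Definition 1 (Reach).** The reach with budget $t$, and the sample threshold, are
$$s(t)=\min\Big\{\varrho,\ \big(1+\tfrac t{L-1}\big)^{L-1}\Big\},\qquad N_*=d\,s(d)^2 .$$

Blocks of total cost $t$ can stretch a direction by at most $(1+t/(L-1))^{L-1}$ before the last block reads it, and $\tau$ caps what is read at $\varrho$. Note that $s(d)\ge\sqrt d$, so $N_*\ge d^2$.

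### 2.2 Interpolation with small norm below the threshold

The readout $W=T$ interpolates with squared norm $\|T\|_F^2$, which is of order $d$ for the targets of interest. A large reach allows a much cheaper interpolant.

**Theorem 1.** Fix $0<\delta\le1$ and put $k=1+\lceil120/\delta\rceil$. Let $d$ be large in terms of $\delta$, and suppose the following.

1. **Target.** $\|T\|_{\rm op}\le1$. If $\varrho<\infty$, then also $\operatorname{rank}T\le d-k$.
2. **Widths.** $m_\ell\ge2k$ for all $\ell$, and $m_{L-1}\ge N^{1+\delta}$.
3. **Sample size.** $d\le N\le e^d$, and $d^2N^{1+\delta}\le t^3s(t)^2$ for some $1\le t\le d$.

Then, with probability at least $1-1/d$, some $\theta^\circ$ satisfies $\mathcal L(\theta^\circ)=0$ and $\|\theta^\circ\|^2\le20kt$.

The first $L-1$ blocks amplify $k$ coordinates, which suffice to identify each sample. The last block uses them to write a magnified label into the hidden state, and a small readout undoes the magnification. The pattern of compressing, amplifying and decoding is that of [Jac23, Boi25], and memorization through a low-dimensional projection appears in [HM17]. What is needed here is a decoder of nearly optimal cost. At $t=d$, the sample size condition reads $N^{1+\delta}\le N_*$.

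### 2.3 Global minimizers above the threshold

Let $\widehat\Sigma=N^{-1}\sum_ix_ix_i^\top$. Let $\theta_T$ and $\theta_{\rm ridge}$ be the networks with zero blocks and with readouts $T/(1+\lambda)$ and $T\widehat\Sigma(\widehat\Sigma+\lambda I)^{-1}$, respectively.

**Theorem 2.** There is an absolute constant $\alpha_0>0$ with the following property. If $N\ge N_*\log N_*$, then with probability at least $1-Ke^{-d/2}$ both statements below hold for all widths, all $T$ and all $\lambda>0$.

1. Every $\theta$ with $C(\theta)\le d$ satisfies
$$\mathcal L(\theta)+\frac\lambda2\|W\|_F^2\ \ge\ \mathcal L_\lambda(\theta_T)-K\frac{\lambda}{1+\lambda}\|T\|_{\rm op}^2\,(1+C(\theta)). \tag{2}$$
2. If $\|T\|_{\rm op}\le\alpha_0$, then $\theta_{\rm ridge}$ is the unique global minimizer of $\mathcal L_\lambda$.

By (2), what the blocks can save grows at most linearly with their cost, even when they are chosen after seeing the data. For $\|T\|_{\rm op}\le\alpha_0$, the saving never pays for the penalty.

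The theorem rests on the next lemma. Its left-hand side would vanish for a network without blocks if the sample average were an expectation.

**Lemma 1.** If $N\ge N_*\log N_*$, the following holds with probability at least $1-Ke^{-d/2}$. For every $\theta$ with $C(\theta)\le d$ and every $S\in\mathbb R^{d\times d}$, put $F_i=f(\theta;x_i)-Sx_i$ and $\kappa=K\|S\|_{\rm op}\sqrt{1+C(\theta)}$. Then
$$\Big|\frac1N\sum_i\langle F_i,Sx_i\rangle-\langle W-S,S\rangle\Big|\le\kappa\Big(\frac1N\sum_i\|F_i\|^2\Big)^{1/2}+\kappa\|W-S\|_F+\kappa^2 .$$

To prove it, we describe the hidden states of the whole sample by a short program. Each block is replaced by a few sampled units, following Maurey and Barron [Bar93]. In the usual compression arguments [BFT17, AGNZ18], the resulting errors pass through all later layers. Here an error is repaired by rank-one corrections as soon as it becomes large.

A potential argument in the style of Frieze and Kannan [FK99] shows that $O(1+C(\theta))$ corrections suffice at any depth. The scheme resembles the tracking of an unstable system over a channel of limited rate [TM04].

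## 3 Generalization Theory

We now pass from the objective to the population error
$$\mathcal R(\theta)=\mathbb E_{x\sim\mathcal N(0,I_d)}\|f(\theta;x)-Tx\|^2 .$$
The zero predictor has error $\|T\|_F^2$. We bound the error of small networks (Section 3.1), derive the threshold (Section 3.2), and state its consequence for GD (Section 3.3).

### 3.1 Population error of networks with small norm

**Theorem 3.** Every network satisfies
$$\sqrt{\mathcal R(\theta)}\ \ge\ \|T\|_F-\|W\|_F-K\|T\|_{\rm op}\sqrt{1+C(\theta)} .$$
In particular, $\sqrt{\mathcal R(\theta)}\ge\|T\|_F-K(1+\|\theta\|)$ when $\|T\|_{\rm op}\le1$.

The Lipschitz constant of a deep network can be exponential in $\|\theta\|^2$. Nevertheless, the network can improve on the root mean squared error of the zero predictor only by an amount linear in $1+\|\theta\|$.

### 3.2 The sample threshold

We compare Theorems 1 and 3 in the manner of [POW+24], and use Theorem 2 for the converse.

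**Theorem 4 (Sample threshold).** Fix $\beta,\delta\in(0,1)$. Let $d\to\infty$, with $L,\varrho,\epsilon,T$ and $N\ge d$ depending arbitrarily on $d$, and with all widths at least $N^2$. Suppose that $\|T\|_{\rm op}\le1$ and $\|T\|_F^2\ge\beta d$. Suppose also that either $\varrho=\infty$ or $d-\operatorname{rank}T\to\infty$.

With probability tending to one, the following statements hold for every $\lambda>0$ and every global minimizer $\hat\theta$ of $\mathcal L_\lambda$.

1. If $\log N_*=o(d)$ and $N\le N_*^{1-\delta}$, then $\mathcal R(\hat\theta)\ge(1-o(1))\|T\|_F^2$.
2. There is $c=c(\beta,\delta)>0$ such that, whatever the size of $N_*$, the condition $N\le N_*^c$ implies $\mathcal R(\hat\theta)\ge(1-\delta)\|T\|_F^2$.
3. If $\|T\|_{\rm op}\le\alpha_0$ and $N\ge N_*\log N_*$, then $\hat\theta=\theta_{\rm ridge}$ and $\mathcal R(\hat\theta)\le16\lambda^2\|T\|_F^2$.

All conditions on the target hold when $T$ is $\alpha_0$ times an orthogonal projection of rank $\lfloor d/2\rfloor$. For homogeneous blocks, the lower bounds also cover $T=I$. Since they hold for all $\lambda$ at once, tuning the weight decay does not help.

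Once the network is deep enough to reach $\varrho$, the threshold is $d\varrho^2$, while the homogeneity error in (1) is of order $\varrho^{-2}$. In this family, the threshold is thus inversely proportional to the homogeneity error.

### 3.3 Necessary condition for generalization: a suboptimal objective

**Corollary 1.** On the event of Theorem 1, let $\mathcal O=\{\theta:\mathcal L_\lambda(\theta)<20kt\lambda\}$. This open set contains every global minimizer, and every $\theta\in\mathcal O$ satisfies
$$\mathcal L(\theta)<20kt\lambda,\qquad\sqrt{\mathcal R(\theta)}\ge\|T\|_F-K\sqrt{kt}.$$
If $\epsilon>0$ and the learning rate is small enough, a GD trajectory that enters $\mathcal O$ never leaves it.

For example, take $T=I$, $\varrho=\infty$, $L\ge d$ and $N$ polynomial in $d$. Then $t=O(\log d)$ is allowed. By Theorem 3, any network with $\mathcal R(\theta)\le d/4$ has an objective value $\Omega(d/\log d)$ times the minimum.

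With $t$ a small multiple of $d$, the failure persists up to $N=e^{\Omega(d)}$, for arbitrarily small homogeneity error. This does not contradict [WKB26], whose data error is large in that range. It shows that no bound valid for almost every initialization can avoid an exponential sample requirement.

## 4 Discussions

Approximate homogeneity lets a residual network amplify a few coordinates cheaply, and amplified coordinates make memorization cheap. Theorem 4 shows that, for the linear targets considered here, this mechanism determines the sample complexity of norm minimization. Normalization limits the amplification and removes the dependence on depth.

The results have the following limits.

- They concern global minimizers and an open set of trajectories. We do not claim that randomly initialized GD reaches this set. Indeed, (5) below shows that for $\|T\|_{\rm op}\le\alpha_0$, ridge regression is a strict local minimizer with high probability as soon as $N\ge16d$.
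- The upper bound requires $\|T\|_{\rm op}\le\alpha_0$. By rescaling $W$ and $T$, it extends to larger targets if the penalty on the blocks is multiplied by $\|T\|_{\rm op}^2/\alpha_0^2$.
- For finite $\varrho$, the lower bound requires a target with a kernel.
- When $N_*=e^{\Theta(d)}$, the constant in the exponent is not determined.

# Appendix

We use four standard facts. See [Ver12] for the concentration, singular value and net bounds, and [Tro12] for the last fact.

- **(F1)** An $a$-Lipschitz function of a standard Gaussian vector exceeds its mean by $y$ with probability at most $e^{-y^2/(2a^2)}$. The expected maximum of $M$ centered Gaussians of variance at most $a^2$ is at most $a\sqrt{2\log M}$.
- **(F2)** For $N\ge d$, an $N\times d$ standard Gaussian matrix has expected operator norm at most $2\sqrt N$. With probability at least $1-2e^{-d/2}$, all its singular values are within $2\sqrt d$ of $\sqrt N$.
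- **(F3)** The unit ball and unit sphere of an $m$-dimensional normed space have $\gamma$-nets of size at most $(1+2/\gamma)^m$.
- **(F4)** Consider independent positive semidefinite $N\times N$ matrices of norm at most $R$, whose sum has mean $\succeq\mu I$. The sum is $\succeq\mu I/2$ except with probability at most $Ne^{-\mu/(8R)}$.

For $\nu>0$ we have $\sigma_\nu(z)=z/2+\nu\log\cosh(z/(2\nu))$. Hence every $\sigma_\nu$, including $\sigma_0$, is $1$-Lipschitz and vanishes at zero. Moreover, for $a>0$,
$$\sigma_\nu(z)-\sigma_\nu(-z)=z,\quad\sigma_\nu(az)=a\sigma_{\nu/a}(z),\quad|\sigma_\nu-\sigma_{\nu'}|\le|\nu-\nu'|,\quad0\le\sigma_\nu(z)-\frac z2\le\frac{z^2}{8\nu}. \tag{3}$$

For matrices with $N$ rows, let $|\cdot|_\infty$, $|\cdot|_2$ and $|\cdot|_1$ be the operator, Frobenius and nuclear norms divided by $\sqrt N$. Let $\langle\cdot,\cdot\rangle_N=\langle\cdot,\cdot\rangle/N$. Maps on $\mathbb R^d$ act on such matrices row by row.

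Let $X$ and $U_\ell$ be the $N\times d$ matrices of inputs and hidden states. A block of cost $c$ has the form $\varphi(U)=\sum_j\sigma_\epsilon(\tau(U)a_j)b_j^\top$ with $\sum_j\|a_j\|\|b_j\|\le c$. Therefore
$$|\varphi(U)|_1\le c\,|\tau(U)|_\infty,\qquad|\tau(U)|_\infty\le\min\{\varrho,|U|_\infty\},\qquad|U_\ell|_\infty\le|X|_\infty\prod_{\ell'<\ell}(1+c_{\ell'}). \tag{4}$$

## A Optimization

### A.1 Interpolation with small norm

**Proof of Theorem 1.** Let $P$ project onto the first $k$ coordinates, and put $\omega_i=Px_i/\|Px_i\|$. Let $\vartheta=N^{-3/(k-1)}$, and let $q$ be the least even integer with $q\ge\vartheta^{-3}$. Since $117/(k-1)<\delta$, we have $10^4q^{13}\le N^\delta$ for large $d$.

For $i\ne i'$, the variable $1-\langle\omega_i,\omega_{i'}\rangle^2$ has law $\mathrm{Beta}(\frac{k-1}2,\frac12)$. This law dominates $\mathrm{Beta}(\frac{k-1}2,1)$, so the variable is below $\vartheta^2$ with probability at most $\vartheta^{k-1}=N^{-3}$. Also, $\mathbb P(\|Px_i\|<\vartheta)\le\vartheta^k$ and $\mathbb P(\|x_i\|^2>7d)\le e^{-2d}$. Thus, with probability at least $1-1/d$, for all $i\neq i'$,
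$$\langle\omega_i,\omega_{i'}\rangle^2\le1-\vartheta^2,\qquad\|Px_i\|\ge1/q,\qquad\|x_i\|^2\le7d .$$

**Step 1: amplification.** Put $b=3t/(L-1)$. In each of the first $L-1$ blocks, use $2k$ units whose inner and outer weights both equal $\pm\sqrt b\,e_j$, for $j\le k$. By (3), each block computes $bP\tau(u)$. The total squared norm of these weights is $12kt$.

These blocks preserve $(I-P)u$ and the direction of $Pu$, and they increase $\|Pu\|$. As long as $\|Pu\|\le\varrho$, we have $\|u\|^2\le8\varrho^2$ and hence $\|P\tau(u)\|\ge\|Pu\|/3$. The state $u_i$ entering the last block therefore has $\|Pu_i\|\ge s(t)/q$. Since $\|P\tau(u)\|$ increases with $\|Pu\|$,
$$P\tau(u_i)=\gamma_i\omega_i,\qquad\gamma_i\ge s(t)/(3q).$$

**Step 2: features.** Put $m=Nq^6$, $\zeta^2=t/(mq)$ and $\kappa_i=\zeta\gamma_i$. The hypothesis gives $ts(t)^2\ge N^{1+\delta}$, so
$$\kappa_i^2\ge\frac{ts(t)^2}{9mq^3}\ge4q^4 .$$
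A unit with inner weight $\zeta w$, where $w\in\mathbb R^k\times\{0\}$, takes the value $\kappa_i\phi_i(w)$ on sample $i$. Here $\phi_i(w)=\sigma_{\epsilon/\kappa_i}(\langle w,\omega_i\rangle)$.

The square of the $q$-th normalized Hermite coefficient of $\sigma_0$ is
$$\frac{((q-3)!!)^2}{2\pi\,q!}\ge\frac{(q-3)!}{2\pi\,q!}\ge q^{-4}.$$
By (3), the corresponding coefficient $\mu_i$ of $\sigma_{\epsilon/\kappa_i}$ satisfies $|\mu_i|\ge1/(2q^2)$.

Let $w$ be standard Gaussian in $\mathbb R^k$. As in [OS20], the Hermite expansion writes $\mathbb E\,\phi\phi^\top$ as a sum of positive semidefinite matrices, one of which is $(\mu_i\mu_{i'}\langle\omega_i,\omega_{i'}\rangle^q)_{i,i'}$. For $i\ne i'$ and large $d$, we have $\langle\omega_i,\omega_{i'}\rangle^q\le e^{-1/(2\vartheta)}\le1/(2N)$. Diagonal dominance gives $\mathbb E\,\phi\phi^\top\succeq I/(8q^4)$.

Replace $w$ by zero when $\|w\|^2>q$. Since $\|\phi(w)\|^2\le N\|w\|^2$ and $q$ is at least a fixed power of $N$, the mean remains $\succeq I/(16q^4)$ for large $d$. Apply (F4) to $m$ independent copies, with $R=Nq$. The failure probability is at most $Ne^{-q/128}<1$.

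Hence there are $w_1,\dots,w_m$ with $\|w_j\|^2\le q$ and $\sum_j\phi(w_j)\phi(w_j)^\top\succeq mI/(32q^4)$. The inner weights $\zeta w_j$ have total squared norm at most $t$. Their feature matrix $\Phi=(\kappa_i\phi_i(w_j))_{i,j}$ satisfies
$$\Phi\Phi^\top\succeq\frac{ts(t)^2}{288q^7}\,I .$$

**Step 3: decoding.** Put $h=\sqrt{t/d}$.

- If $\varrho<\infty$, choose an orthogonal $O$ with $PO^\top T=0$, and set $W=hO(I-P)$.
- If $\varrho=\infty$, set $O=I$ and $W=hI$. Add to the last block $2k$ units computing $-Pu$, with total squared norm $4k$.

In both cases $\|W\|_F^2\le t$. The network interpolates if the $m$ units of Step 2 output $v_i=O^\top y_i/h-(I-P)x_i$ on sample $i$. Since $\|v_i\|^2\le28d^2/t$, the least-norm outer weights achieving this have squared norm at most
$$\frac{28Nd^2}t\cdot\frac{288q^7}{ts(t)^2}\le\frac{d^2N^{1+\delta}}{t^2s(t)^2}\le t .$$
Set all unused weights to zero. Then $\|\theta^\circ\|^2\le12kt+3t+4k\le20kt$, and the last block uses at most $Nq^6+2k\le N^{1+\delta}$ units. ∎

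### A.2 Global minimizers

**Proof of Theorem 2.** Work on the event of Lemma 1. By (F2), we may also assume that the singular values of $X/\sqrt N$ lie in $[1/2,2]$. Write $C=C(\theta)$.

*Part 1.* Take $S=T/(1+\lambda)$, $M=W-S$ and $F=U_LW^\top-XS^\top$. The matrix of residuals is $F-\lambda XS^\top$. Expanding the squares and applying Lemma 1,
$$\begin{aligned}2\mathcal L(\theta)+\lambda\|W\|_F^2-2\mathcal L_\lambda(\theta_T)&=|F|_2^2+\lambda\|M\|_F^2-2\lambda\big(\langle F,XS^\top\rangle_N-\langle M,S\rangle\big)\\&\ge|F|_2^2+\lambda\|M\|_F^2-2\lambda\kappa(|F|_2+\|M\|_F)-2\lambda\kappa^2\\&\ge-3\lambda(1+\lambda)\kappa^2 .\end{aligned}$$
Substituting the value of $\kappa$ gives (2).

*Part 2.* Choose $\alpha_0\le1/13$ with $K\alpha_0^2\le1/2$, where $K$ is the constant in (2). Let $\theta$ be a global minimizer. Comparison with the linear network $W=T$ gives $C\le d$. Then (2) and $\mathcal L_\lambda(\theta)\le\mathcal L_\lambda(\theta_T)$ give $C\le(1+C)/2$, so $C\le1$.

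It remains to show that every $\theta$ with $C\le1$ satisfies
$$\mathcal L_\lambda(\theta)\ge\mathcal L_\lambda(\theta_{\rm ridge})+\lambda C/2 . \tag{5}$$
This step uses only the bounds on $T$ and on the singular values of $X$.

Let $\widehat W$ be the ridge readout and $\Lambda=X(T-\widehat W)^\top=\lambda X(\widehat\Sigma+\lambda I)^{-1}T^\top$. Then
$$\Lambda^\top X/N=\lambda\widehat W,\qquad\|\widehat W\|_{\rm op}\le\alpha_0,\qquad|\Lambda|_\infty\le2\lambda\alpha_0 .$$
By (4), $|U_L-X|_1\le2e^CC\le6C$. Hence $\Xi=\Lambda^\top(U_L-X)/(\lambda N)$ satisfies $\|\Xi\|_*\le12\alpha_0C$.

Apply $|E|_2^2\ge2\langle\Lambda,E\rangle_N-|\Lambda|_2^2$ to $E=XT^\top-U_LW^\top$, and minimize over $W$. This gives
$$\begin{aligned}2\mathcal L(\theta)+\lambda\|W\|_F^2&\ge2\langle\Lambda,XT^\top\rangle_N-|\Lambda|_2^2-\lambda\|\widehat W+\Xi\|_F^2\\&=2\mathcal L_\lambda(\theta_{\rm ridge})-2\lambda\langle\widehat W,\Xi\rangle-\lambda\|\Xi\|_F^2\\&\ge2\mathcal L_\lambda(\theta_{\rm ridge})-168\lambda\alpha_0^2C .\end{aligned}$$
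Adding $2\lambda C$ proves (5). A minimizer therefore has zero blocks, and strict convexity in $W$ gives $W=\widehat W$. ∎

### A.3 Supplementary lemmas

This subsection proves Lemma 1. Write $s=s(d)$. The hypothesis $N\ge N_*\log N_*$ implies
$$N\ge d^2,\qquad N\ge s^2,\qquad d\log s+\log N\le KN/s^2 . \tag{6}$$

To handle the normalization, we carry the radius of each state as an extra coordinate. Put $r(u)=\sqrt{\varrho^2+\|u\|^2}$ and $r_0=\sqrt{\varrho^2+d}$. If $\varrho=\infty$, put $r\equiv0$ and $r_0=0$ instead. Define
$$Z(U)=(U,r(U))\in\mathbb R^{N\times(d+1)},\qquad J(U,V)=Z(U+V)-Z(U).$$

**Lemma 2 (Stability of a block).** If $\varphi$ has cost $c$, then
$$|J(U,\varphi(U))-J(U',\varphi(U'))|_1\le6c\,|Z(U)-Z(U')|_\infty .$$

*Proof.* The case $\varrho=\infty$ follows from the Lipschitz property of $\sigma_\epsilon$. Let $\varrho<\infty$ and $\gamma=|Z(U)-Z(U')|_\infty$. For corresponding rows $u,u'$ with radii $r,r'$,
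$$\tau(u)-\tau(u')=\frac\varrho r(u-u')+\frac{\varrho u'}{rr'}(r'-r).$$
Both $\varrho/r$ and $\|\varrho u'/(rr')\|$ are at most one. Hence $|\tau(U)-\tau(U')|_\infty\le2\gamma$, and $|\varphi(U)-\varphi(U')|_1\le2c\gamma$. This bounds the first $d$ columns.

In the last column, replacing $\varphi(U')$ by $\varphi(U)$ causes an error of at most $2c\gamma$, because $r$ is $1$-Lipschitz. Let $v=\varphi(u)$, $r_+=r(u+v)$ and $r'_+=r(u'+v)$. The remaining entry is
$$(r_+-r'_+)-(r-r')=\frac{(r+r'-r_+-r'_+)(r-r')+2\langle u-u',v\rangle}{r_++r'_+}.$$
The denominator is at least $2\varrho$. Unit $j$ has activation at most $\varrho\|a_j\|$ in absolute value, so $\|v\|\le c\varrho$. The entry is therefore bounded in absolute value by
$$c|r-r'|+\sum_j\|a_j\|\,|\langle u-u',b_j\rangle| .$$
This column has $|\cdot|_2$ norm at most $2c\gamma$. Adding the three contributions proves the lemma. ∎

Call $U$ *admissible* if $|\tau(U)|_\infty\le2s$. An *atom* is a map $\psi(U)=\sigma_\nu(\tau(U)a)b^\top$, where $a$ and $b$ belong to a fixed $1/(8s)$-net of the unit sphere and $\nu\in\{0,\frac12,1,\dots,N^2\}$. Let $\mathcal A$ be the set of atoms.

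**Lemma 3 (Atoms).** We have $\log|\mathcal A|\le KN/s^2$. If $U$ is admissible, every atom satisfies $|\psi(U)|_2\le2s$, and the rows of $\psi(U)$ have norm at most $\varrho$. For all $a,b\in\mathbb R^d$, some atom $\psi$ satisfies
$$\big|\sigma_\epsilon(\tau(U)a)b^\top-\|a\|\|b\|\,\psi(U)\big|_1\le\|a\|\|b\| .$$

*Proof.* The count follows from (F3) and (6), and the size bounds follow from $|\sigma_\nu(z)|\le|z|$.

For the last claim, (3) reduces the problem to unit vectors $a,b$ and an arbitrary $\nu\ge0$. Moving $a$ and $b$ to the net causes an error of at most $1/4$ each. If $\nu\le N^2$, rounding $\nu$ changes each activation by at most $1/2$. If $\nu>N^2$, so does replacing $\nu$ by $N^2$, since every preactivation satisfies $z^2\le4s^2N\le4N^2$. ∎

We next define the programs. Write $X=X'+G$, where $X'$ and $G$ are independent and have independent $\mathcal N(0,1/2)$ entries. By (F1), (F2) and (6), with probability at least $1-Ke^{-d/2}$,
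$$|G|_\infty\le1,\qquad\|G^\top G/N-I/2\|_F\le K,\qquad|r(X)-r_0\mathbf 1|_2\le2, \tag{7}$$
and the first two bounds also hold for $X'$. For the third bound, note that $|r(x)-r_0|\le|\|x\|-\sqrt d|$, whose second moment is at most $2$.

Assign to each $\widehat Z\in\mathbb R^{N\times(d+1)}$ a *representative* $\widetilde U$. It is the lexicographically first admissible matrix with $|Z(\widetilde U)-\widehat Z|_\infty\le2$, or zero if this compact set is empty.

A *program* starts from the state $\widehat Z=(X',r_0\mathbf 1)$ and executes instructions of two kinds.

- A *correction* adds $\frac12\sqrt N\,pp'^\top$ to $\widehat Z$. Here $p$ and $p'$ belong to fixed $1/4$-nets of the unit spheres of $\mathbb R^N$ and $\mathbb R^{d+1}$.
- A nonempty *list of atoms* $\psi_1,\psi_2,\dots$ adds $J\big(\widetilde U,s^{-2}\sum_j\psi_j(\widetilde U)\big)$ to $\widehat Z$, where $\widetilde U$ represents the current state.

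A program has *size at most $n$* if it contains at most $n$ corrections and at most $ns^2$ atoms in total. Counting the order of the instructions, the corrections and the atoms, the number of such programs is at most
$$4^{3ns^2}\cdot9^{(N+d+1)n}\cdot|\mathcal A|^{ns^2}\le e^{KnN}. \tag{8}$$

For such a program, let $\widehat U$ be the first $d$ columns of its final state. Let $\mathcal V$ be the convex hull of zero and all matrices $\psi(\widetilde U)$, where $\psi\in\mathcal A$ and $\widetilde U$ represents a visited state. Define
$$\mathcal D=\big(X'-\widehat U+n\mathcal V+\{E:|E|_1\le n\}\big)\cap\{\Delta:|\Delta|_2^2\le n,\ |\Delta|_\infty\le1\}.$$
For a fixed program and a fixed $n$, both $\widehat U$ and $\mathcal D$ depend only on $X'$. In particular, they are independent of $G$.

**Lemma 4 (Tracking).** Suppose that (7) holds and $|X'|_\infty\le1$. Let $C=C(\theta)\le d$ and $n=\lceil256(1+C)\rceil$. Then some program of size at most $n$ satisfies
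$$U_L=\widehat U+G+\Delta\qquad\text{with }\Delta\in\mathcal D .$$

*Proof.* By (4) and the arithmetic–geometric mean inequality, $U_0,\dots,U_{L-1}$ are admissible. We build a random program layer by layer. We follow the error $D=Z(U_\ell)-\widehat Z-(G,0)$ through the potential
$$H(D)=\max_{|Q|_\infty\le1}\Big\{\langle Q,D\rangle_N-\tfrac12|Q|_2^2\Big\}.$$
The gradient of $H$ is the projection onto $\{|Q|_\infty\le1\}$, which clips singular values. Thus $H$ is nonnegative and $1$-Lipschitz for $|\cdot|_1$, and it equals $\frac12|D|_2^2$ when $|D|_\infty\le1$. Since projections are $1$-Lipschitz,
$$H(D+E)\le H(D)+\langle\nabla H(D),E\rangle_N+\tfrac12|E|_2^2 . \tag{9}$$
Initially $H(D)\le2$, by (7).

*Corrections.* If $|D|_\infty>1$, then $|\nabla H(D)|_\infty=1$. Approximating its top singular vectors gives net points with $\langle\nabla H(D),\sqrt Npp'^\top\rangle_N\ge1/2$. By (9), the corresponding correction lowers $H$ by at least $1/8$. Before each block, and after the last one, we apply corrections until $|D|_\infty\le1$.

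*Blocks.* When block $\ell$ begins, $|Z(U_\ell)-\widehat Z|_\infty\le2$. The representative therefore satisfies $|Z(U_\ell)-Z(\widetilde U)|_\infty\le4$.

Let $w_j=\|a_j\|\|b_j\|$, and let $\psi_j$ be the atom that Lemma 3 assigns to unit $j$. Round each $s^2w_j$ independently and without bias to an adjacent integer $\chi_j$. Then $\operatorname{Var}\chi_j\le s^2w_j$. Append the list containing $\chi_j$ copies of each $\psi_j$, unless it is empty. Put
$$\overline V_\ell=\sum_jw_j\psi_j(\widetilde U),\qquad\widehat V_\ell=s^{-2}\sum_j\chi_j\psi_j(\widetilde U).$$
The error becomes $D+D_1+D_2$, where
$$D_1=J(U_\ell,\varphi_\ell(U_\ell))-J(\widetilde U,\overline V_\ell),\qquad D_2=Z(\widetilde U+\overline V_\ell)-Z(\widetilde U+\widehat V_\ell).$$
Lemmas 2 and 3 give $|D_1|_1\le24c_\ell+2c_\ell$. Conditionally on the earlier layers, $\mathbb E|\widehat V_\ell-\overline V_\ell|_2^2\le4c_\ell$, and so $\mathbb E|D_2|_2^2\le8c_\ell$.

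Only the last column of $\mathbb ED_2$ can be nonzero, and only when $\varrho<\infty$. Let $\psi_{j,i}$ be row $i$ of $\psi_j(\widetilde U)$. Since $0\preceq\nabla^2r\preceq I/\varrho$, entry $i$ of that column is bounded in absolute value by
$$\frac1{2\varrho s^2}\sum_jw_j\|\psi_{j,i}\|^2\le\frac1{2s^2}\sum_jw_j\|\psi_{j,i}\| .$$
Hence $|\mathbb ED_2|_1\le c_\ell/s\le c_\ell$. By (9), applied at $D+D_1$, the block increases the expected potential by at most $26c_\ell+c_\ell+4c_\ell=31c_\ell$. The expected length of its list is at most $s^2c_\ell$.

*Summation.* Adding these estimates over the layers gives
$$\mathbb E\Big[\tfrac12|D_{\rm final}|_2^2+\tfrac18\,\#\text{corrections}+s^{-2}\,\#\text{atoms}\Big]\le2+32C\le n/8 .$$
Fix an outcome for which the bracket is at most $n/8$. Its program has size at most $n$. The first $d$ columns $\Delta$ of $D_{\rm final}$ satisfy $|\Delta|_2^2\le n$ and $|\Delta|_\infty\le1$. Finally,
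$$\Delta=X'-\widehat U+\sum_\ell\overline V_\ell+\sum_\ell\big(\varphi_\ell(U_\ell)-\overline V_\ell\big).$$
The first sum lies in $n\mathcal V$, and the second has $|\cdot|_1$ norm at most $26C\le n$. Thus $\Delta\in\mathcal D$. ∎

**Proof of Lemma 1.**

**Step 1: a union bound over programs.** Condition on $X'$. Fix an integer $1\le n\le256(1+d)$ and a program of size at most $n$ with $\mathcal D\neq\emptyset$. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the span of the columns of $X'$ and $\widehat U$. Its rank is at most $2d$, so $\mathbb E|\Pi G|_2^2\le d^2/N\le1$.

Fix $\Xi\in\mathbb R^{d\times d}$ with $\|\Xi\|_{\rm op}\le1$. For a fixed matrix $E$, the variable $\langle G\Xi,E\rangle_N$ is a centered Gaussian of variance at most $|E|_2^2/(2N)$. The set $\mathcal V$ is generated by at most $4ns^2|\mathcal A|$ matrices, each of $|\cdot|_2$ norm at most $2s$. The translation $X'-\widehat U$ contributes mean zero. By (F1), (F2) and (6),
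$$\mathbb E\sup_{\Delta\in\mathcal D}\langle G\Xi,\Delta\rangle_N\le2ns\sqrt{\frac{\log(4ns^2|\mathcal A|)}N}+n\,\mathbb E|G|_\infty\le Kn .$$

As functions of the standard Gaussian matrix $\sqrt2G$, this supremum and $\sqrt n\,|\Pi G|_2$ are both $\sqrt{n/(2N)}$-Lipschitz. Each exceeds its mean by $K'n$ with probability at most $e^{-K'^2nN}$.

Take $K'$ to be a large absolute constant. Apply a union bound over $n$, over the programs counted in (8), and over a $1/2$-net of matrices $\Xi$ in operator norm. The net has at most $5^{d^2}\le5^N$ elements. With probability at least $1-e^{-N}$, we obtain, for all $n$, all programs and all $\Delta\in\mathcal D$,
$$|\Pi G|_2\le K\sqrt n,\qquad\|G^\top\Delta/N\|_*\le Kn . \tag{10}$$

**Step 2: correlation with $G$.** Given $\theta$ and $S$, take the program supplied by Lemma 4. Put $M=W-S$ and $\alpha=\|S\|_{\rm op}$. The matrix with rows $F_i$ is
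$$F=Q+GM^\top+\Delta M^\top+\Delta S^\top,\qquad Q=\widehat UW^\top-X'S^\top .$$
We have $\Pi Q=Q$ and $|Q|_2\le|F|_2+2\|M\|_F+\alpha\sqrt n$. By (7) and (10),
$$\begin{aligned}|\langle Q,GS^\top\rangle_N|&\le K\alpha\sqrt n\,|Q|_2,&\qquad\big|\langle GM^\top,GS^\top\rangle_N-\tfrac12\langle M,S\rangle\big|&\le K\alpha\|M\|_F,\\ |\langle\Delta M^\top,GS^\top\rangle_N|&\le\alpha\sqrt n\,\|M\|_F,&|\langle\Delta S^\top,GS^\top\rangle_N|&\le K\alpha^2n .\end{aligned}$$
Adding the four bounds gives
$$\big|\langle F,GS^\top\rangle_N-\tfrac12\langle M,S\rangle\big|\le K\alpha\sqrt n\,(|F|_2+\|M\|_F)+K\alpha^2n .$$

**Step 3: symmetry.** Exchanging the roles of $G$ and $X'$ gives the same estimate for $\langle F,X'S^\top\rangle_N$, on an event of the same probability. Add the two estimates and use $X=X'+G$ and $n\le K(1+C(\theta))$. ∎

## B Generalization

### B.1 Population error

**Proof of Theorem 3.** If $C(\theta)>d$, the claim is trivial for $K\ge1$, since $\|T\|_F\le\sqrt d\,\|T\|_{\rm op}$.

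Otherwise, fix $\theta$ and $\lambda$, and apply (2) to a fresh sample whose size tends to infinity. At every large size, (2) holds with probability at least $1/2$. By the law of large numbers, $2\mathcal L(\theta)\to\mathcal R(\theta)$ and $2\mathcal L_\lambda(\theta_T)\to\frac\lambda{1+\lambda}\|T\|_F^2$ in probability. Hence, for all $\lambda>0$,
$$\mathcal R(\theta)\ge\frac\lambda{1+\lambda}\Gamma-\lambda w^2,\qquad w=\|W\|_F,\quad\Gamma=\|T\|_F^2-K\|T\|_{\rm op}^2(1+C(\theta)).$$
If $\Gamma\le w^2$, the claim is again trivial. If $\Gamma>w^2$, take $1+\lambda=\sqrt\Gamma/w$, or let $\lambda\to\infty$ when $w=0$. This gives $\mathcal R(\theta)\ge(\sqrt\Gamma-w)^2$, and the claim follows. ∎

### B.2 The threshold and its consequence for GD

**Proof of Theorem 4.** Suppose that Theorem 1 applies with $t=\xi d$, for a fixed $\xi\in(0,1)$. For every $\lambda$, a global minimizer satisfies $\mathcal L_\lambda(\hat\theta)\le\mathcal L_\lambda(\theta^\circ)$, and so $\|\hat\theta\|^2\le20k\xi d$. Theorem 3 then gives, for large $d$,
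$$\sqrt{\mathcal R(\hat\theta)}\ge\big(1-K\sqrt{k\xi/\beta}\big)\|T\|_F . \tag{11}$$

*Part 1.* We claim that $\log s(\xi d)=(1-o(1))\log s(d)$. By passing to subsequences, we may assume that $y=d/(L-1)$ either tends to infinity or is bounded.

- If $y\to\infty$, then $\log(1+\xi y)\sim\log(1+y)$, which gives the claim.
- If $y$ is bounded, then $(1+\xi y)^{L-1}=e^{\Omega(d)}$. The assumption $\log N_*=o(d)$ forces $s(\xi d)=s(d)=\varrho$.

Consequently, for large $d$,
$$t^3s(t)^2/d^2=N_*^{1-o(1)}\ge N_*^{1-\delta^2}\ge N^{1+\delta}.$$
Theorem 1 thus applies for every fixed $\xi$. Let $\xi$ tend to zero sufficiently slowly in (11).

*Part 2.* Use Theorem 1 with its parameter $\delta$ equal to one, so that $k=121$. Choose $\xi\le1/2$ so that the factor in (11) is at least $1-\delta/2$. Concavity of the logarithm gives $s(\xi d)\ge s(d)^\xi$. Hence, for large $d$,
$$t^3s(t)^2/d^2\ge\xi^3d\,s(d)^{2\xi}\ge N_*^\xi .$$
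Take $c=\xi/2$. Then $N^2\le N_*^\xi$, and $N\le e^d$ because $N_*\le de^{2d}$. So Theorem 1 applies, and (11) gives the claim.

*Part 3.* Theorem 2 identifies the minimizer. Since $\widehat\Sigma\succeq I/4$, its error is $\|\lambda T(\widehat\Sigma+\lambda I)^{-1}\|_F^2\le16\lambda^2\|T\|_F^2$. ∎

**Proof of Corollary 1.** We have $\min\mathcal L_\lambda\le\mathcal L_\lambda(\theta^\circ)\le10kt\lambda$, so $\mathcal O$ contains all global minimizers. On $\mathcal O$ we have $\mathcal L(\theta)<20kt\lambda$ and $\|\theta\|^2<40kt$. Theorem 3 gives the bound on $\mathcal R$.

Now let $\epsilon>0$. Choose $\mathsf L$ bounding the gradient and the Hessian of $\mathcal L_\lambda$ on the ball of radius $1+\sqrt{40kt}$. A GD step from $\mathcal O$ with learning rate at most $1/\mathsf L$ stays in this ball. By the descent lemma it does not increase $\mathcal L_\lambda$, so it stays in $\mathcal O$. ∎
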